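# Minimax threshold for variable selection in sparse logistic model with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider selection of at most $k$ relevant predictors out of $P$ in a logistic model whose predictors may depend on earlier responses. We assume that, on sparse vectors and near the true parameter, the information matrix lies between a deterministic matrix $\Gamma\ge\lambda I$ and $\kappa\Gamma$. Under growth conditions, which for fixed $\kappa$ require $k\to\infty$ and $k\log P=o(n)$, the smallest value of $\lambda\beta_{\min}^2$ permitting consistent selection is of order $\log P+\min\{k\rho,\sqrt{n\rho}\}$. Here $\rho$ is of order $(\kappa-1)^2$ for $\kappa$ near 1 and of order $\log\kappa$ for large $\kappa$. A rule based on the Generalized Information Criterion attains this threshold. We find the exact constant when $\kappa\to1$ and the second term dominates. Under stronger growth conditions the order is unchanged even if the rule generating the predictors is known.

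## 1 Introduction

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be observations arriving in this order, with $x_i\in\mathbb R^P$, $P\ge3$, and $y_i\in\{0,1\}$. Writing $p(t)=1/(1+e^{-t})$, we assume that

$$\mathscr P(y_i=1\mid x_1,y_1,\ldots,x_{i-1},y_{i-1},x_i)=p(x_i'\beta_0).\tag{1}$$

The conditional distributions of $x_i$ given the earlier observations form the *design rule*, which is arbitrary. A *law* is a pair consisting of $\beta_0$ and a design rule. Besides deterministic and i.i.d. predictors, this covers binary time series, response-adaptive trials and other settings with feedback from responses to later predictors. The aim is to recover $s_0=\{j:\beta_{0,j}\ne0\}$. We put $\beta_{\min}=\min_{j\in s_0}|\beta_{0,j}|$. No column, in particular no intercept, is forced into the model.

Let $V_s$ be the space of vectors supported on $s$, let $l$ be the log-likelihood and let $\mathscr M=\{s:|s|\le k\}$. The Generalized Information Criterion with penalty $a$ is

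$$GIC(s)=-2\sup_{\beta\in V_s}l(\beta)+a|s|.\tag{2}$$

Given a tolerance $A\ge0$, retain the models $s\in\mathscr M$ with $GIC(s)\le\min_{\mathscr M}GIC+A$. Among the retained models of least size, let $\hat s$ be one with the least GIC. For $A=0$ this is ordinary minimization of GIC.

Chen and Chen [4] studied the Extended BIC (EBIC), for which $a=\log n+2\gamma\log P$, with fixed $k$. Mielniczuk and Szymanowski [14] allowed $k$ to grow and admitted random predictors. They proved consistency when $k\log P=o(a)$, $a=o(n)$ and $k^2\log P=o(n)$, under design conditions involving only the Gram and information matrices of the whole sample. True models of growing size are treated in [2], [11] and [13], where a logarithmic penalty per variable suffices. All these papers assume independent observations. We ask what conditions on the information matrix can deliver by themselves, and whether a penalty growing with $k$ and a bound on $k^2/n$ are ever really needed.

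With feedback and fixed $P$, information criteria for linear models were analysed by Pötscher [16], following Lai and Wei [9]. Khamaru et al. [8] showed that feedback can multiply the normalized squared error of one coefficient of a $d$-dimensional linear model by $d\log n$; see also [10] and [12]. That lower bound does not restrict the eigenvalues of the Gram matrix. Mikusheva and Sølvsten [15] found a bias of least squares growing with the number of regressors, and corrected it under linear feedback.

Here we determine the minimax threshold for exact selection as a function of how predictable the information matrix is. Suppose that this matrix is confined between $\Gamma\ge\lambda I$ and $\kappa\Gamma$, where $\kappa>1$. Put

$$\rho=\min(\kappa-1,2)^2\big(1+\sqrt{\log\kappa}\big)^2,\qquad \psi=\min\{k\rho,\sqrt{c_*n\rho}\},\tag{3}$$

where $c_*=\max_t t^2p(t)(1-p(t))\approx0.439$. Under the growth conditions stated below, Theorem 4 shows that the threshold is

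$$\lambda\beta_{\min}^2\asymp\log P+\psi .$$

It is asymptotically equal to $\psi$ when $\kappa\to1$ and $\log P=o(\psi)$.

For fixed $\kappa$ the price of feedback is therefore $\min(k,\sqrt n)$, however well conditioned the design is. EBIC can then fail for every $\gamma$. Moreover, no method consistently selects true models with many more than $\sqrt n$ variables, even when their coefficients have the largest order that the assumptions allow (Remark 3).

The upper bound uses the method of mixtures (cf [1]). The exact lower bound comes from an antithetic coupling of a posterior distribution with itself. For a known design rule we use two constructions. The one for large $\kappa$ adapts the idea of [8] of building one predictor from running estimates of the other coefficients. The one for $\kappa$ near 1 takes as priors two random codes with rate just above the mutual information, and uses soft covering [7].

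## 2 Main results

With $\dot p=p(1-p)$, the log-likelihood and the information matrix are

$$l(\beta)=\sum_{i=1}^n\{y_ix_i'\beta-\log(1+e^{x_i'\beta})\},\qquad H(\beta)=\sum_{i=1}^n\dot p(x_i'\beta)x_ix_i'.$$

Let $\Gamma$ be a nonrandom symmetric matrix such that $v'\Gamma v\ge\lambda\|v\|^2$, with $\lambda>0$, for all $v\in V_{s\cup s_0}$ and $s\in\mathscr M$. Let $\mathscr E$ be the event that

$$u'\Gamma u\le u'H(\beta_0+v)u\le\kappa\,u'\Gamma u\tag{4}$$

for all $s\in\mathscr M$ and all $u,v\in V_{s\cup s_0}$ with $v'\Gamma v\le R^2$. Taking $u=\beta_0$ and $v=0$ shows that on $\mathscr E$

$$|s_0|\,\lambda\beta_{\min}^2\le c_*n.\tag{5}$$

All parameters may depend on $n$. A sequence of laws is *admissible* if $|s_0|\le k$ and $\beta_{\min}\ge b$ for large $n$, and $\mathscr P(\mathscr E)\to1$ for some choice of $\Gamma$. A selector is *consistent* if it equals $s_0$ with probability tending to 1 along every admissible sequence. Selection is *impossible* if for every selector there is an admissible sequence along which the lower limit of the error probability is at least $1/2$.

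Put $\delta=\min(\kappa-1,1)$. The asymptotic results use $A1$ together with one of $A2$ and $A3$.

$A1$: $k\to\infty$, $k\le P$ and $k\log(\kappa P)=o(R^2)$.

$A2$: $\kappa$ is bounded and $R^2=o(\delta^2n)$.

$A3$: $k\delta^4\to\infty$ and $\kappa kR^2=o(\delta^2n)$.

*Remark 1.* For fixed $\kappa$, a radius $R$ compatible with $A1$ and $A2$ exists when $k\log P=o(n)$. One compatible with $A1$ and $A3$ exists when $k^2\log P=o(n)$. Conditions $C1$ and $C2$ of [14] bound the sparse eigenvalues of $H(\beta_0)/n$ and require uniform relative continuity of $H$ at $\beta_0$. They imply that $\mathscr E$ has probability arbitrarily close to 1 for suitable constant $\kappa$, with $\Gamma=\lambda I$ and $\lambda\asymp R^2\asymp n$.

Let $L(v)=l(\beta_0+v)-l(\beta_0)$ and $W(V)=(2\sup_{v\in V}L(v))^{1/2}$. By (1) and successive conditioning, $Ee^{L(v)}=1$ for every fixed $v$. The upper bound rests on the following consequence.

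**Lemma 1.** *Let $V$ be a nonrandom subspace of dimension $m\ge1$ of $V_{s\cup s_0}$, where $s\in\mathscr M$. For $\sqrt m<z\le R/3$,*

$$\mathscr P(\mathscr E\cap\{W(V)>z\})\le2\kappa^{m/2}e^{-(z-\sqrt m)^2/2}.$$

*Proof.* Use coordinates on $V$ in which $\Gamma$ is the identity. Define $\sigma^2$ by $1+\kappa\sigma^2=\kappa z^2/m$ and put

$$F(v)=L(v)-\frac{\|v\|^2}{2\sigma^2},\qquad J=(2\pi\sigma^2)^{-m/2}\int_{\|v\|\le R}e^{F(v)}dv.$$

Then $EJ\le1$. Suppose that the event in the lemma occurs, and let $\hat v$ maximize $L$ over $\{\|v\|\le z\}$. We claim that for $0\le t\le1$

$$2L(t\hat v)\ge z^2-\kappa z^2(1-t)^2.$$

If $\|\hat v\|<z$, then $\hat v$ is a global maximizer, $2L(\hat v)>z^2$, and the claim follows from Taylor's formula and (4). If $\|\hat v\|=z$, the function $t\mapsto L(t\hat v)$ has nonnegative derivative at 1 and second derivative at most $-z^2$. Its derivative is thus at least $z^2(1-t)$, and integration from 0 gives the claim.

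Taking $t=\kappa\sigma^2/(1+\kappa\sigma^2)$ and $v_1=t\hat v$, we get $2F(v_1)\ge z^2-m$. For $\|w\|\le2z$,

$$\tfrac12\big(e^{F(v_1+w)}+e^{F(v_1-w)}\big)\ge\exp\{F(v_1)-(\kappa+\sigma^{-2})\|w\|^2/2\}.$$

The distribution $N(0,(\kappa+\sigma^{-2})^{-1}I)$ gives this ball mass at least $3/4$. Hence

$$J\ge\tfrac34(\kappa z^2/m)^{-m/2}e^{(z^2-m)/2}\ge\tfrac34\kappa^{-m/2}e^{(z-\sqrt m)^2/2},$$

where we used $\log x\le x-1$ with $x=z/\sqrt m$. Markov's inequality completes the proof. $\square$

**Theorem 1.** *Let $0<\varepsilon\le1$, $q=|s_0|\le k$, $\beta_{\min}\ge b$ and $K=400\varepsilon^{-1}\log(\kappa P)$. Assume that*

$$a\ge K,\qquad a+A\ge K+(1+\varepsilon)q\rho/4,\qquad\lambda b^2\ge4(a+A)$$

*and $R^2\ge\max\{162k\log(\kappa P),\,5(qa+A)\}$. Then $\mathscr P(\mathscr E\cap\{\hat s\ne s_0\})\le9/P$.*

*Proof.* Norms, projections and gradients in this proof refer to the inner product $\Gamma$. Put $\varphi=\log(\kappa P)$. For $s\in\mathscr M\setminus\{s_0\}$ let $m=|s\setminus s_0|$, $j=|s_0\setminus s|$ and $r=j+m$. Let $V=V_{s\cup s_0}$, and let $Z$ and $Y$ be the orthogonal complements in $V$ of $V_{s_0}$ and $V_s$. These three spaces have dimensions $q+m$, $m$ and $j$.

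To each of them of dimension $D\ge1$ apply Lemma 1 with

$$z=\sqrt D+\sqrt{D\log\kappa+4r\log P}\le\sqrt{18k\varphi}\le R/3.$$

At most $P^r$ models have a given $r$. So, after removing from $\mathscr E$ an event of probability at most $6\sum_{r\ge1}P^{-r}\le9/P$, we have for all $s$ that $W(V)\le R/3$ and

$$\max\{W(Y),W(Z)\}\le3\sqrt{r\varphi},\qquad W(V)\le\sqrt q\,(1+\sqrt{\log\kappa})+3\sqrt{r\varphi}.\tag{6}$$

By strong concavity, the maximizer $\hat v$ of $L$ on the ball of radius $R$ in $V$ satisfies $\|\hat v\|^2\le2L(\hat v)$. Thus $\|\hat v\|\le W(V)\le R/3$, and $\hat v$ maximizes $L$ on all of $V$. The gradient of $L$ on $V$ at zero equals $\xi=\bar H\hat v$, where $I\le\bar H\le\kappa I$. Therefore

$$\big\|\xi-\tfrac{\kappa+1}2\hat v\big\|\le\tfrac{\kappa-1}2W(V).$$

Let $U$ be $Y$ or $Z$, and let $\Pi_U$ be the projection onto it. Evaluating $L$ at $\Pi_U\xi/\kappa$ gives $\|\Pi_U\xi\|\le\sqrt\kappa\,W(U)$. It follows that

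$$\sqrt\kappa\,\|\Pi_U\hat v\|\le2W(U)+\tfrac{\kappa-1}2W(V).$$

Combining this with (6) and (3), we obtain

$$\min\{\kappa\|\Pi_U\hat v\|^2,W(V)^2\}\le\big(\tfrac12\sqrt{q\rho}+9\sqrt{r\varphi}\big)^2\le\Omega+r\tau,\tag{7}$$

where $\Omega=(1+\varepsilon)q\rho/4$ and $\tau=162\varphi/\varepsilon$. The left side of (7) is at least $\|\Pi_U\hat v\|^2$.

Let $\Delta_0=2\sup_Vl-2\sup_{V_{s_0}}l$ and $\Delta_1=2\sup_Vl-2\sup_{V_s}l$. Both $0$ and $\hat v-\Pi_Z\hat v$ belong to $V_{s_0}$, so (4) and (7) give

$$\Delta_0\le(\Omega+r\tau)\,1_{\{m\ge1\}}.\tag{8}$$

Now let $j\ge1$. Since $\|\Pi_Y\beta_0\|^2\ge j\lambda b^2$, the squared distance from $\beta_0+\hat v$ to $V_s$ is at least $j\lambda b^2/2-\|\Pi_Y\hat v\|^2$. Strong concavity within distance $2R/3$ of $\hat v$, and concavity beyond it, yield

$$\Delta_1\ge\min\{j\lambda b^2/2-\Omega-r\tau,\ 4R^2/9\}.\tag{9}$$

So far we have not used the assumptions involving $a$ and $A$. They imply that $i(a-2\tau)-\Omega>-A$ for every integer $i\ge1$. Consider

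$$GIC(s)-GIC(s_0)=\Delta_1-\Delta_0+a(m-j).$$

If $j=0$, this difference exceeds $-A$ by (8). If $j\ge1$, then (8) gives $am-\Delta_0\ge(m-j)\tau-A1_{\{m\ge1\}}$. When the first term attains the minimum in (9), the difference is at least

$$j(a+2A-2\tau)-\Omega-A1_{\{m\ge1\}}>(2j-1-1_{\{m\ge1\}})A.$$

Otherwise it is at least $4R^2/9-q(a+\tau)-A>A$.

Thus the difference always exceeds $-A$, so $s_0$ is retained. It exceeds $A$ when $j>m$, so no smaller model is retained. It is positive when $j=m$. Hence $\hat s=s_0$. $\square$

*Remark 2.* Suppose that $C1$ and $C2$ of [14] hold, $|s_0|\le k$ and $k\log P=o(n)$. By Remark 1, (5) and Theorem 1, ordinary GIC ($A=0$) is consistent under arbitrary feedback provided that

$$\log P+\min(k,\sqrt n)=o(a),\qquad a=o(n\beta_{\min}^2).$$

For deterministic predictors one can take $\Gamma$ proportional to $H(\beta_0)$. If $H$ varies by a factor $1+O(R/\sqrt n)$ on the neighbourhood in (4), the choice $R^2\asymp k\log P$ gives $k\rho=O(k^2\log P/n)$. When $k^2\log P=o(n)$, the condition $\lambda b^2\ge C\log P$ is then sufficient. In this range the additional term in the lower bounds below is therefore caused by feedback.

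The lower bounds need a deterministic design with a stable information matrix.

**Lemma 2.** *There is an absolute constant $C$ with the following property. If $N\ge m\log P$, there exist $z_1,\ldots,z_N\in\mathbb R^P$ such that for all $u,w$ having at most $m$ nonzero coordinates, with $\|u\|=1$,*

$$\Big|\frac4N\sum_{i=1}^N\dot p(z_i'w)(z_i'u)^2-1\Big|\le C\Big(\sqrt{\frac{m\log P}N}+\|w\|^2\Big).$$

*Proof.* Take independent standard normal vectors and put $S=m\log P$. For an $i\times m$ standard normal matrix, each of the inequalities $s_{\max}\le\sqrt i+\sqrt m+t$ and $s_{\min}\ge\sqrt i-\sqrt m-t$ for the extreme singular values fails with probability at most $e^{-t^2/2}$ [6]. A union bound over supports and sets of rows gives a realization such that

$$\Big|\frac1N\sum_i(z_i'u)^2-1\Big|\le C\sqrt{S/N},\qquad\sum_{i\in I}(z_i'u)^2\le C\Big(S+|I|\log\frac{eN}{|I|}\Big)$$

for all $u$ as above and all nonempty $I$.

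Let $i_0\le N$ be the largest integer with $i_0\log(eN/i_0)\le S$, or zero if there is none. The $i_0$ largest of the numbers $(z_i'u)^2$ sum to at most $2CS$. For $i>i_0$, the $i$th largest is at most $2C\log(eN/i)$. The same bounds, multiplied by $\|w\|^2$, hold for $w$. Since $\sum_{i\le N}\log^2(eN/i)=O(N)$, the rearrangement inequality gives

$$\sum_i(z_i'u)^2\min\{(z_i'w)^2,1\}\le C'(S+N\|w\|^2).$$

It remains to note that $0\le1-4\dot p(t)\le\min(t^2,1)$. $\square$

We always use Lemma 2 with $m=2k$. In the proofs of the lower bounds we rescale the predictors so that $\lambda=1$, and we take $\Gamma=I$. Impossibility for one value of $b$ implies impossibility for all smaller values.

Let $e_1,\ldots,e_P$ be the standard basis. For $d\le k-2$ put

$$T=\{2,\ldots,d+2\},\qquad f=(d+1)^{-1/2}\sum_{j\in T}e_j,\qquad\Theta=\{\theta\in V_T:f'\theta=0\}.$$

For a constant $B$ chosen later, we use the parameters

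$$\beta^{h,\theta}=hbe_1+Bf+\theta,\qquad h\in\{0,1\},\ \theta\in\Theta.$$

For each $h$ we choose a prior on $\theta$, and to each $(h,\theta)$ we attach a design rule. We call the resulting joint distribution of $\theta$ and the data *mixture $h$*. Selection is impossible if the following two properties hold.

(i) The distributions of the data in the two mixtures are at total variation distance $o(1)$.

(ii) In each mixture, with probability at least $1-\eta_n\to1$, the event $\mathscr E$ occurs and all coordinates of $\beta^{h,\theta}$ in $T$ are at least $b$.

Indeed, by (i) any selector misjudges whether $1\in s_0$ with average probability at least $1/2-o(1)$. By (ii), the laws which violate the bound on the coordinates or have $\mathscr P(\mathscr E^c)>\sqrt{\eta_n}$ carry prior mass at most $\sqrt{\eta_n}$. One of the remaining laws therefore has error probability at least $1/2-o(1)$.

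**Theorem 2.** *Assume A1 and A2, and fix $0<\varepsilon<1$. Suppose that $\log P=o(\lambda b^2)$ and that for some integers $1\le d\le k-2$*

$$\lambda b^2\le(1-\varepsilon)\min\Big\{4(1-\kappa^{-1/2})^2d,\ \frac{c_*n}{\sqrt\kappa\,d}\Big\}.\tag{10}$$

*Then selection is impossible. This remains true for laws with $|s_0|\in\{d+1,d+2\}$ whose design reacts to the responses only once.*

*Proof.* Constants in this proof may depend on $\varepsilon$ and on the bound on $\kappa$. Note that $d\to\infty$. Let $t_*>0$ satisfy $t_*^2\dot p(t_*)=c_*$, and put

$$g=\sqrt\kappa,\quad N=\lfloor\varepsilon n/4\rfloor,\quad\sigma^2=4g/N,\quad B^2=c_*(n-2N)/g.$$

In both mixtures $\theta$ is centred normal on $\Theta$ with covariance $4(\varepsilon g)^{-1}I$. By (10), $B^2/(d+1)\ge(1+\varepsilon/2)b^2$ for large $n$. Also $\|\theta\|_\infty=O_P(\sqrt{\log P})=o_P(b)$. This gives the bound on the coordinates in (ii).

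*The first batch.* Let $\Pi$ be the projection onto $\{e_1,f\}^\perp$. Take $n-2N$ rows equal to $t_*f/B$ and the $N$ rows $\sigma\Pi z_i$, with $z_i$ from Lemma 2. The distribution of their responses $Y$ does not depend on $h$. Since $\dot p\le1/4$, Lemma 2 with $w=0$ shows that for large $n$ the negative log-density of the posterior of $\theta$ has Hessian at most $\Lambda I$ everywhere, where $\Lambda=(1+\varepsilon/2)g$.

We use Caffarelli's contraction theorem ([3]; for this form see [5]). It states that if $e^{-U_0}$ and $e^{-U_1}$ are smooth probability densities on $\mathbb R^d$ with $\nabla^2U_0\le\Lambda I\le\nabla^2U_1$, then a 1-Lipschitz map transports the first to the second. So a 1-Lipschitz map $F_Y$ transports the posterior to $N(0,\Lambda^{-1}I)$.

Given $Y$, draw $\zeta\sim N(0,\Lambda^{-1}I)$. Then draw $\theta^0$ and $\theta^1$ from the posterior conditioned on $F_Y(\theta^0)=\zeta$ and $F_Y(\theta^1)=-\zeta$, respectively. Each pair $(\theta^h,Y)$ is distributed as $(\theta,Y)$, and

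$$\|\theta^1-\theta^0\|^2\ge4\|\zeta\|^2=(4+o_P(1))\,d/\Lambda.\tag{11}$$

*The second batch.* The last $N$ rows all equal $\sigma u$, where

$$u=e_1-b\,\frac{\theta^1-\theta^0}{\|\theta^1-\theta^0\|^2}.$$

More precisely, the design rule attached to $(h,\theta)$ draws $u$ from its conditional distribution given $Y$ and $\theta^h=\theta$. The pair $(Y,u)$ then has the same distribution in both mixtures. Moreover $u'\beta^{1,\theta^1}=u'\beta^{0,\theta^0}=u'\theta^0$, so the last $N$ responses can be coupled to agree. Thus (i) holds with distance zero.

*The information matrix.* By (10), (11) and $A1$, with probability tending to 1 we have $\|\theta^0\|,\|\theta^1\|\le R$ and

$$\|u-e_1\|^2\le(1-\varepsilon/2)(g+g^{-1}-2).\tag{12}$$

On this event, as quadratic forms on $V_{s\cup s_0}$ and for $v$ as in (4), the three groups of rows contribute to $H(\beta^{h,\theta^h}+v)$ the matrices $gff'$, $g\Pi$ and $guu'$, each up to a factor $1+O(R/\sqrt n)=1+o(\delta)$. For the first group this holds because $\log\dot p$ is 1-Lipschitz. For the second it follows from Lemma 2 with $w=\sigma(\theta^h+\Pi v)$, since $\Pi$ maps $V_{s\cup s_0}$ into itself. In the third group the log-odds are $\sigma u'(\theta^0+v)=O(R/\sqrt n)$.

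The three matrices sum to $g(I-e_1e_1'+uu')$. Its eigenvalues are $g$, $g\chi$ and $g/\chi$, where $\chi\ge1$ solves $\chi+\chi^{-1}-2=\|u-e_1\|^2$. The function $x+x^{-1}-2$ has value of order $\delta^2$ at $g$ and derivative $O(\delta)$ on $[1,g]$. So (12) gives $g-\chi\ge c\delta$ for some $c>0$. Hence the eigenvalues lie in $[1+c'\delta,\kappa-c'\delta]$ for some $c'>0$, and (ii) follows. $\square$

In Theorem 2 the design rule is an unknown nuisance parameter. The next result shows that, under $A3$, knowing it does not change the order of the threshold.

**Theorem 3.** *Assume A1 and A3. There is an absolute constant $c>0$ such that selection is impossible when $\lambda b^2\le ck\rho$. This remains true when all laws share one nonrandomized design rule, known to the selector.*

*Proof.* Take $d=k-2$ and an orthonormal basis $w_1,\ldots,w_d$ of $\Theta$. Write $\theta=\sum_j\theta_jw_j$. The priors below satisfy $|\theta_j|\le1$, and $b$ will be chosen with $b^2\asymp d\rho$. The choice $B=(b+\sqrt d)\sqrt{d+1}$ ensures the bound on the coordinates in (ii). By $A1$, $B^2=o(kR^2)$.

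Let $g=\min(\sqrt\kappa,2)$ and $N=\lfloor n/2\rfloor$, and now let $\Pi$ be the projection onto $(\mathbb Re_1+\Theta)^\perp$. The first $N$ rows are $2\sqrt{g/N}\,\Pi z_i$. Their responses carry no information on $(h,\theta)$. By Lemma 2 and $A3$ they contribute $(1+o(\delta))g\Pi$ to the information matrix in (4).

The other rows come in at most $2\nu$ rounds, where $\nu=\lfloor n/(4d)\rfloor$, and unused rows are zero. Round $t$ consists of

$$x_{jt}=\sigma(w_j-m_{jt}e_1/b),\qquad j=1,\ldots,d.$$

Here $\sigma^2=O(\kappa/\nu)$, and $m_{jt}\in[-1,1]$ is a function of earlier responses. The log-odds of this row are $\sigma(\theta_j-hm_{jt})$. By $A3$, $\sigma R=o(\delta)$. So these rows contribute $(1+o(\delta))G$ to the information matrix in (4), where $G=\frac14\sum x_{jt}x_{jt}'$.

It remains to arrange (i) and to control the spectrum of $G$ on $\mathbb Re_1+\Theta$. Let $\kappa_0$ be a large absolute constant. We treat separately the indices $n$ with $\kappa\ge\kappa_0$ and those with $\kappa<\kappa_0$.

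*Case $\kappa\ge\kappa_0$.* Use $\nu$ rounds and $\sigma^2=\kappa/\nu$. In mixture 0 let $\theta=0$. In mixture 1 let the $\theta_j$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define $m_{jt}\in[-1,1]$ as the unique solution of

$$E\big[p(\sigma(\theta_j-m_{jt}))\mid y_{j1},\ldots,y_{j,t-1}\big]=1/2,$$

where the expectation refers to mixture 1. In both mixtures these responses are independent fair coins, which gives (i).

Work in mixture 1, fix $j$ and put $\xi_t=\theta_j-m_{jt}$. We need two estimates.

First, the mutual information between $\theta_j$ and its $\nu$ responses is at least $c_1\sigma^2\sum_tE\xi_t^2$, by the chain rule and Pinsker's inequality. It is at most the expected Kullback–Leibler divergence of the conditional law of these responses from any fixed law. Take for that law the uniform mixture over a grid of mesh $\kappa^{-1/2}$ in $[-1,1]$. Bernoulli laws whose log-odds differ by $x$ have divergence at most $x^2/8$, so we get the bound $\log(2\sqrt\kappa+2)+1/8$. Hence the average $\bar\xi$ of $\xi_1,\ldots,\xi_\nu$ satisfies

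$$E\bar\xi^{\,2}\le\nu^{-1}\sum_tE\xi_t^2\le C\kappa^{-1}\log\kappa.\tag{13}$$

Second, the posterior density of $\theta_j$ vanishes at $\pm1$, so its supremum is at most half the integral of the absolute value of its derivative. The expectation of that integral is the expected absolute score, with respect to $\theta_j$, of the joint density of $\theta_j$ and the past responses. The prior has Fisher information $\pi^2$, and each response adds at most $\sigma^2/4$. By the Cauchy–Schwarz inequality,

$$\mathscr P(|\xi_t|\le r)\le r\sqrt{\pi^2+t\sigma^2/4}.$$

In particular, $\mathscr P(|\xi_t|>r_t)\ge1/2$ for $r_t^2=(4\pi^2+t\sigma^2)^{-1}$.

Let $\bar m_j$ be the average of $m_{j1},\ldots,m_{j\nu}$ and let $\nu_1=\lfloor\nu\kappa^{-2/3}\rfloor$. Then

$$\sigma^2\sum_{t\le\nu}(m_{jt}-\bar m_j)^2=\sigma^2\sum_{t\le\nu}(\xi_t-\bar\xi)^2\ge\frac{\sigma^2}2\sum_{t\le\nu_1}\min(\xi_t^2,r_t^2)-\kappa^{1/3}\bar\xi^{\,2}.$$

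We have $\sigma^2\sum_{t\le\nu_1}r_t^2=\frac13\log\kappa+O(1)$. By (13) and $|\bar\xi|\le2$, the last term in the display has bounded second moment. So the right side has mean at least $\frac1{12}\log\kappa-C$ and variance at most $C\log^2\kappa$. These variables are independent for different $j$. For large $\kappa_0$, Chebyshev's inequality shows that with probability tending to 1

$$D:=\sigma^2\sum_{j,t}(m_{jt}-\bar m_j)^2\ge\frac{d\log\kappa}{24}.$$

The same holds in mixture 0, since $D$ is a function of the responses.

Choose $b^2=d(\log\kappa)/24^2$, with $\kappa_0\ge16$ so large that $b^2\ge d$. For $v=v_1e_1+\sum_ju_jw_j$,

$$4v'Gv=\kappa\sum_j(u_j-\bar m_jv_1/b)^2+Dv_1^2/b^2,\qquad\|v\|^2\le2\sum_j(u_j-\bar m_jv_1/b)^2+3v_1^2.$$

Thus $v'Gv\ge2\|v\|^2$. The bound $|m_{jt}|\le1$ gives $v'Gv\le\kappa\|v\|^2/2$. This proves (ii).

*Case $\kappa<\kappa_0$.* Here $\rho\asymp\delta^2$, and we may replace $\kappa$ by $\min(\kappa,2)$ throughout, so that $g=\sqrt{1+\delta}$. Put $\sigma^2=4g/\nu$. In the first $\nu$ rounds let $m_{jt}=0$, and denote their responses by $Y$.

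For $\theta\in\{\pm1/4\}^d$ let $Q_\theta$ be the law of $Y$. Let $Q$ be the uniform mixture of these laws and put $\iota(\theta,Y)=\log(Q_\theta(Y)/Q(Y))$. If $\theta$ is uniform and $Y\sim Q_\theta$, then $\iota$ is a sum of $d$ i.i.d. terms. Each is the logarithm of twice the posterior probability of the true sign, so it has bounded variance. Its mean satisfies $0\le I_0\le\nu\sigma^2/128=g/32$.

Put $\omega=\delta d^{3/4}$. By $A3$, $\sqrt d=o(\omega)$ and $\omega=o(\delta^2d)$. Draw two lists $\mathscr C_0,\mathscr C_1$, each of $M=\lceil e^{dI_0+\omega}\rceil$ points of $\{\pm1/4\}^d$, all points being independent and uniform. The prior in mixture $h$ is uniform on $\mathscr C_h$, and $Q_h$ denotes the resulting law of $Y$. The lists have three properties.

First, split the likelihood ratio $e^\iota$ at the level $e^{dI_0+\omega/2}$. The average over the list of the lower parts has variance at most $e^{-\omega/2}$. Therefore

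$$E\|Q_h-Q\|_{TV}\le e^{-\omega/4}+\mathscr P(\iota>dI_0+\omega/2)\to0.$$

Second, apply Jensen's inequality to the entries of the list which did not generate $Y$. This shows that the conditional entropy of $\theta$ given $Y$, averaged over the list, is at most

$$E\log(1+Me^{-\iota})\le\log2+E|\log M-\iota|=O(\omega).$$

Third, by Hoeffding's inequality, the probability that some point of $\mathscr C_0$ and some point of $\mathscr C_1$ differ in at most $d/4$ coordinates is at most $M^2e^{-d/8}\to0$.

We may therefore fix lists for which $\|Q_0-Q_1\|_{TV}\to0$, both conditional entropies are $o(\delta^2d)$, and $\|\theta^1-\theta^0\|^2\ge d/16$ whenever $\theta^0\in\mathscr C_0$ and $\theta^1\in\mathscr C_1$.

Now run $\nu'=\lfloor\delta^2\nu/400\rfloor$ further rounds. Let $\pi_{jt}$ be the conditional probability of $y_{jt}=1$ given all earlier responses in mixture 0. Choose $m_{jt}$ as the unique number which makes the corresponding probability in mixture 1 equal to $\pi_{jt}$. Then $|m_{jt}|\le1/2$. The new responses have the same conditional law given $Y$ in both mixtures, so (i) holds.

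The new responses cannot carry more information about $\theta$ than its conditional entropy given $Y$. By the chain rule and Pinsker's inequality, in mixture $h$,

$$\sum_{t>\nu}\sum_jE\big[p(\sigma(\theta_j-hm_{jt}))-\pi_{jt}\big]^2=o(\delta^2d).$$

Couple the mixtures so that all responses agree with probability tending to 1, and denote their parameters by $\theta^0$ and $\theta^1$. As $\dot p$ is bounded away from zero on the relevant range,

$$\sigma^2\sum_{t>\nu}\sum_j(\theta_j^1-\theta_j^0-m_{jt})^2=o_P(\delta^2d).$$

On the other hand, $\sigma^2\nu'\|\theta^1-\theta^0\|^2\ge(1-o(1))g\delta^2d/1600$. Choose $b^2=\delta^2d/8000$. By the triangle inequality, $\sigma^2\sum m_{jt}^2$ reaches $4gb^2$ with probability tending to 1. Stop at the first row at which it does, and set all later rows to zero. Stopping does not increase the total variation distance.

At that moment $e_1'Ge_1=g+o(\delta)$. On $\Theta$ the matrix $G$ is diagonal in the basis $(w_j)$, with entries between $g$ and $g(1+\delta^2/400)$. Only the additional rounds contribute to the cross terms, so the Cauchy–Schwarz inequality gives $|e_1'Gw|\le(1+o(1))g\delta/20$ for unit $w\in\Theta$. Hence $\|G-gI\|\le\delta/4$ on $\mathbb Re_1+\Theta$ for large $n$. Since $\kappa-g\ge g-1\ge0.4\delta$, (ii) follows. $\square$

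We now combine the upper and lower bounds.

**Theorem 4.** *Assume A1 and one of A2, A3. Let $\psi$ be given by (3).*

*(a) There is an absolute constant $C$ such that, if $\lambda b^2\ge C(\log P+\psi)$, the selector $\hat s$ with $a=400\log(\kappa P)$ and $A=\psi/2$ is consistent.*

*(b) If $\lambda b^2=o(\log P+\psi)$, selection is impossible. Under A3 this holds even for a known design rule.*

*(c) Suppose that A2 holds, $\kappa\to1$ and $\log P=o(\psi)$, and fix $0<\varepsilon<1$. If $\lambda b^2\ge(1+\varepsilon)\psi$, then $\hat s$ with $a=800\varepsilon^{-1}\log(\kappa P)$ and $A=(1+\varepsilon/2)\psi/4$ is consistent. If $\lambda b^2\le(1-\varepsilon)\psi$, selection is impossible.*

*Proof.* If $\lambda b^2\ge\psi$, then (5) gives $|s_0|\rho\le\min\{k\rho,c_*n\rho/\psi\}\le\psi$. Since $\rho\le8\log(\kappa P)$, condition $A1$ implies the assumption on $R$ in Theorem 1 for both choices of $(a,A)$. Also $\log\kappa\le1+\rho\le1+\psi$ for large $n$. Theorem 1, with 1 and $\varepsilon/2$ respectively in place of $\varepsilon$, now gives (a) and the first half of (c).

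Next suppose that $A2$ holds and $\log P=o(\psi)$. Take $d=\lfloor\psi/\rho\rfloor-2$. Then $d\le k-2$, $d\rho\sim\psi$ and $c_*n/d\ge\psi$. The ratio $4(1-\kappa^{-1/2})^2/\rho$ is bounded away from zero, and it tends to 1 if $\kappa\to1$. So the minimum in (10) is at least a constant multiple of $\psi$, and it is at least $(1-o(1))\psi$ if $\kappa\to1$. Theorem 2 gives the second half of (c), as well as impossibility for $\lambda b^2=o(\psi)$. Under $A3$, Theorem 3 gives impossibility for $\lambda b^2=o(\psi)$, because $\psi\le k\rho$.

Selection is also impossible when $\lambda b^2=o(\log P)$. To see this, take $\lambda=1$, $g=\min(\sqrt\kappa,2)$ and the deterministic rows $2\sqrt{g/n}\,z_i$ of Lemma 2 with $N=n$. Let $\beta_0$ range over $be_1,\ldots,be_P$. The information matrix in (4) is $(1+o(\delta))gI$, so $\mathscr E$ holds. Each of these laws has divergence $O(b^2)$ from the law with $\beta_0=0$. By Fano's inequality the average error probability tends to 1.

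For (b), choose $\omega_n\to\infty$ so slowly that $\omega_n\lambda b^2=o(\log P+\psi)$. For those $n$ with $\psi\le\omega_n\log P$ we have $\lambda b^2=o(\log P)$. For the others we have $\log P=o(\psi)$ and $\lambda b^2=o(\psi)$. Both cases were treated above. $\square$

*Remark 3.* Assume $A1$ and $A2$. Two further consequences of Theorem 2 bear on the restrictions in [14].

The first concerns the size of the true model. Let $\kappa$ be fixed and $\sqrt n=o(d)$, with $d\le k-2$. Theorem 2 applies with $\lambda b^2=(1-\varepsilon)c_*n/(\sqrt\kappa\,d)$. By (5), this is within a constant factor of the largest value that a model of this size can have. Thus models with many more than $\sqrt n$ variables cannot be selected consistently even at the largest possible order of their coefficients.

The second concerns the penalty. In the setting of Theorem 4(c), use the construction of Theorem 2 with $d=\lfloor\psi/\rho\rfloor-2$ and $\lambda b^2\sim(1-\varepsilon)\psi$. Inequality (9), applied in mixture 1 with $s=T$, shows that with probability tending to 1 adding predictor 1 to $T$ lowers the deviance by at least $(1-3\varepsilon-o(1))\psi/4$. The data have the same law in mixture 0, where $T$ is the true model. Hence $T$ is not retained when $a+A\le(1-4\varepsilon)\psi/4$, and the total charge $\psi/4$ cannot be lowered.

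In particular, let $\kappa$ be fixed, $\log(nP)=o(k)$ and $k=o(\sqrt n)$. Applying the last argument with a sequence $\kappa'\downarrow1$ slowly enough shows that EBIC fails for every fixed $\gamma$. It does so for laws with $\lambda\beta_{\min}^2\asymp n/k$, far above the threshold of Theorem 4(a).

*Remark 4.* The exact constant in Theorem 4(c) refers to an unknown design rule. For a known rule, and for $\kappa$ not tending to 1, only the order of the threshold is determined here. For a known rule it is determined only under $A3$.
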